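# The Exact Iteration Complexity of Hard Thresholding Pursuit without Sparsity Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen & Li (2017a) reported that hard thresholding pursuit (HTP), run with the true sparsity $s$, either stops early or finds the support of a sufficiently strong signal in $\mathcal O(s\kappa\log\kappa)$ iterations, where $\kappa$ is the restricted condition number. They asked for a lower bound. We determine the worst case in their setting: a restricted strongly convex and smooth function, exact subproblems, and a step size that is a fixed fraction of the inverse smoothness. For all $\kappa$ above an absolute constant, the worst-case number of iterations has order
$$1,\qquad \kappa^{1/2},\qquad \kappa^{3/4},\qquad s\kappa$$
for $s=1$, $s=2$, $s=3$ and $s\ge4$, respectively. The upper bounds need no assumption on a signal. The lower bounds are attained by runs that succeed in recovering a noiseless signal with equal nonzero entries. For each fixed $\varepsilon>0$ and large $\kappa$, the order $s\kappa$ is also attained by noiseless least squares whenever $s\ge\kappa^\varepsilon$.

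## 1. Introduction

Hard thresholding pursuit (Foucart, 2011) searches for the support of a sparse signal while keeping a fixed number of coordinates. Given a proxy function $F$, a step size $\eta$ and the sparsity $s$, it starts at $x^0=0$ and repeats
$$
\begin{aligned}
&\text{(HTP1)}\quad b^{t+1}=x^t-\eta\nabla F(x^t),\\
&\text{(HTP2)}\quad S^{t+1}=\operatorname{supp}(b^{t+1},s),\\
&\text{(HTP3)}\quad x^{t+1}=\operatorname*{arg\,min}_{\operatorname{supp}(x)\subset S^{t+1}}F(x).
\end{aligned}
$$

Under the restricted isometry property (RIP), $\mathcal O(s)$ iterations suffice for recovery (Bouchot et al., 2016). Without the RIP, the algorithm can stop at a wrong support, and most analyses therefore keep more than $s$ coordinates (Jain et al., 2014; Yuan et al., 2016). An exception is Theorem 6 of Shen & Li (2017a), which bounds the duration of successful runs with neither the RIP nor a relaxed sparsity. That paper leaves a lower bound as an open problem.

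The difficulty is that a slow run must keep moving. For orthogonal matching pursuit (OMP), which never discards an index, it is enough to supply many misleading coordinates. HTP admits a new index only when one of its $s$ fitted coefficients is small. A hard instance must produce such a coefficient after every exact refit, and it must also store all of its progress in $s$ coordinates. We show that this constraint changes the exponent of $\kappa$ precisely when $s\le3$.

### 1.1. Contribution

We give matching upper and lower bounds for every sparsity $s$ and every sufficiently large $\kappa$.

Our main construction makes HTP spend $\Omega(\kappa)$ iterations with only four coordinates. Copies of it give $\Omega(s\kappa)$, and truncations of it give $\Omega(\kappa^{1/2})$ for $s=2$ and $\Omega(\kappa^{3/4})$ for $s=3$. We prove that all these orders are optimal. A second construction gives explicit least-squares instances.

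### 1.2. Notation

The set $\operatorname{supp}(v,s)$ consists of $s$ indices at which $|v_i|$ is largest, with ties broken arbitrarily. The vector $v_\Omega$ agrees with $v$ on $\Omega$ and is zero elsewhere. We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for a standard basis vector, and $a_+=\max(a,0)$. The notation $a\lesssim b$ means $a\le Cb$, and each proof states what $C$ may depend on.

### 1.3. Roadmap

Section 2 fixes the setting. Section 3 states the main results and compares them with earlier work. Section 4 treats linear regression, Section 5 explains the ideas, and Section 6 concludes. Complete proofs are in the appendix.

## 2. Problem Setup and Preliminary Results

Let $F:\mathbb R^d\to\mathbb R$ be differentiable. We assume that there are $0<m\le M$ such that, whenever $\|x-x'\|_0\le2s$,
$$
\begin{aligned}
(A1)\quad&F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle\ge\tfrac m2\|x-x'\|^2,\\
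(A2)\quad&F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle\le\tfrac M2\|x-x'\|^2.
\end{aligned}
$$
These are the assumptions of Shen & Li (2017a) when the sparsity is not relaxed. Put $\kappa=M/m$.

A run ends at the *halting time* $\tau$, the first $t\ge1$ with $S^{t+1}=S^t$ or $\nabla F(x^t)=0$. Along a run we write
$$f_t=F(x^t),\qquad \delta_t=f_t-f_{t+1},\qquad \gamma_t=\|\nabla F(x^t)\|_\infty .$$

The first lemma collects standard estimates for greedy and thresholding methods (compare Zhang, 2011, and Shen & Li, 2017a). We prove it in Appendix A.

**Lemma 1.** *Assume (A1) and (A2), and let $\eta=\theta/M$ with $\theta\in(0,1)$. For $1\le t<u\le\tau$,*
$$|x_i^t|\le\theta\gamma_t/M\quad\text{for all } i\in S^t\setminus S^{t+1},\tag{1}$$
$$\delta_t\ge(1-\theta^2)\gamma_t^2/(2M)>0,\tag{2}$$
$$\|x^{t+1}-x^t\|\le C_\theta\sqrt{\delta_t/m},\tag{3}$$
$$f_t-f_u\le\sum_{i\in S^u\setminus S^t}\Big(\gamma_t|x_i^u|-\frac m2|x_i^u|^2\Big),\tag{4}$$
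*where $C_\theta$ depends only on $\theta$.*

For the lower bounds, we prescribe a trajectory and then fit a function to it. The tool is the interpolation theorem of Taylor, Hendrickx & Glineur (2017, Theorem 4). It states that, for $m<1$, finitely many triples $(y^i,g^i,v_i)$ are points, gradients and values of an $m$-strongly convex, $1$-smooth function if and only if, for all $i,j$,
$$v_i-v_j-\langle g^j,y^i-y^j\rangle\ge\frac{\|g^i-g^j\|^2+m\|y^i-y^j\|^2-2m\langle g^i-g^j,y^i-y^j\rangle}{2(1-m)}.$$

**Lemma 2.** *If $m\le1/2$, such a function exists provided that, for all $i,j$,*
$$v_i-v_j-\langle g^j,y^i-y^j\rangle\ge\|g^i-g^j\|^2+m\|y^i-y^j\|^2.\tag{5}$$

Indeed, adding (5) for $(i,j)$ and $(j,i)$ gives $\langle g^i-g^j,y^i-y^j\rangle\ge0$, and $2(1-m)\ge1$.

## 3. Main Results

Define
$$
\Psi(s,\kappa)=\begin{cases}1,&s=1,\\ \kappa^{1/2},&s=2,\\ \kappa^{3/4},&s=3,\\ s\kappa,&s\ge4.\end{cases}
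$$

**Theorem 3 (lower bound).** *There are absolute constants $c,\kappa_0>0$ with the following property. For every $s\ge1$ and $\kappa\ge\kappa_0$, there are a dimension $d$ and a function $F$ such that:*

1. *$F$ is $(1/\kappa)$-strongly convex and $1$-smooth on all of $\mathbb R^d$.*
2. *Its global minimizer $\bar x$ has exactly $s$ nonzero entries, all equal.*
3. *For every $\eta\in(0,1]$ and every tie-breaking rule, HTP ends at $x^\tau=\bar x$, has $S^t\ne\operatorname{supp}(\bar x)$ for all $t<\tau$, and takes*
$$\tau\ge c\,\Psi(s,\kappa)$$
*iterations.*

**Theorem 4 (upper bound).** *Assume (A1) and (A2), and let $\eta=\theta/M$ with $\theta\in(0,1)$. Every run of HTP satisfies*
$$\tau\le1+\frac{4s\kappa}{1-\theta^2}\qquad\text{and}\qquad\tau\le C_\theta\,\Psi(s,\kappa),$$
*where $C_\theta$ depends only on $\theta$.*

**Iteration complexity.** For fixed $\theta$ and $\kappa\ge\kappa_0$, the worst-case halting time is $\Theta(\Psi(s,\kappa))$. The worst-case time to find the support, among runs that find it, has the same order. Thus the logarithm in $\mathcal O(s\kappa\log\kappa)$ can be removed, nothing more can be gained for $s\ge4$, and a power of $\kappa$ can be gained for $s\le3$.

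**Conditions.** In Theorem 3 we have $\nabla F(\bar x)=0$, so the signal strength condition of Shen & Li (2017a, Eq. (3)) holds. The delay comes neither from noise nor from a spread of signal magnitudes. The same instance serves all step sizes in $(0,1]$. Theorem 4 involves no signal at all: signal strength matters for where HTP stops, but is not needed to bound when it stops.

**Comparison to prior work.** The closest result is Theorem 6 of Shen & Li (2017a). Its contraction factor is $1-2\eta m(1-\eta M)/(1+s)$. Substituting this into its displayed bound gives order $s^2\kappa\log\kappa$, although the accompanying discussion reports $s\kappa\log\kappa$. Theorem 4 improves both expressions. Shen & Li (2017b) give $\mathcal O(s\kappa\log\kappa)$ guarantees for the wider family of partial hard thresholding algorithms.

The lower bounds known to us concern how many coordinates an algorithm must keep. Foster et al. (2015) and Somani et al. (2018) construct hard instances for forward selection and OMP, whose supports grow at every iteration. Axiotis & Sviridenko (2020) show that OMP with replacement can need support size $\Omega(s\kappa^2)$. Lin et al. (2026) prove a conditional lower bound on the output sparsity of polynomial-time algorithms. These results do not bound the length of a successful run with support size $s$.

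*Table 1. Iteration bounds for HTP with exact subproblems and no sparsity relaxation.*

| Result | RIP-free | Upper bound | Lower bound |
|---|---|---|---|
| Bouchot et al. (2016) | no | $\mathcal O(s)$ | |
| Shen & Li (2017a), as reported | yes | $\mathcal O(s\kappa\log\kappa)$ | left open |
| Theorems 3 and 4 | yes | $\mathcal O(\Psi(s,\kappa))$ | $\Omega(\Psi(s,\kappa))$ for $\kappa\ge\kappa_0$ |

**Weakness.** The constants in Theorem 4 grow as $\theta\to1$. The functions in Theorem 3 come from interpolation and need not be quadratic. The next section addresses the second point when $s$ is at least a small power of $\kappa$.

## 4. Results for Linear Regression

Consider noiseless measurements $y=A\bar x$ and the proxy $F(x)=\frac12\|y-Ax\|^2$.

**Theorem 5.** *Let $\rho\ge2$, $\nu\ge1$ and $s\ge4\rho\nu$ be integers. There are an invertible matrix $A$ and a vector $\bar x$ with exactly $s$ nonzero entries such that $A^\top A$ has condition number at most $2000(14\rho)^\nu$ and the following holds. For every $0<\eta\le\|A\|^{-2}$, HTP first finds $\operatorname{supp}(\bar x)$, and halts at $\bar x$, at iteration*
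$$\tau=\lfloor s/4\rfloor\rho^\nu+2.$$

**Corollary 6.** *For each $\varepsilon\in(0,1]$ there are $c_\varepsilon,\kappa_\varepsilon>0$ such that, if $\kappa\ge\kappa_\varepsilon$ and $s\ge\kappa^\varepsilon$, one of these instances has condition number at most $\kappa$ and $\tau\ge c_\varepsilon s\kappa$.*

To see this, take $\nu=\lceil2/\varepsilon\rceil$ and $\rho=\lfloor(\kappa/2000)^{1/\nu}/14\rfloor$. For large $\kappa$ we have $\rho\ge2$, $4\rho\nu\le\kappa^\varepsilon$ and $\rho^\nu\ge\kappa/(2000\cdot28^\nu)$.

Taking instead $\rho=2$ and $\nu=\lfloor s/8\rfloor$, with $s\ge 8$, gives successful runs of length $2^{\Omega(s)}$ on designs with condition number $2^{\mathcal O(s)}$.

## 5. Proof Sketch

In the hard instances, every refit before the last leaves exactly one selected coefficient equal to zero. HTP replaces that index by an index of largest gradient. The other $s-1$ coefficients behave like weighted tokens, one of which hops to a new coordinate at each iteration.

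Normalize $M=1$ and suppose that the gradient entries have order one. Convexity requires weight of order $T$ to reach new coordinates during any $T$ iterations. Strong convexity makes a hop of weight $w$ use up a decrease of order $w^2/\kappa$ in $F$.

A single token can therefore afford weight $\kappa^{1/2}$. A second token, hopping once every $\kappa^{1/2}$ iterations, can afford weight $\kappa^{3/4}$. Repeating this scheme would give $\kappa^{7/8}$ for three tokens. We reach $\kappa$ by transferring the largest weight in installments, during short bursts in which the gradient has order $\kappa^{1/4}$.

For the upper bounds, we study time windows in which all but $r$ indices stay fixed. For $r=1$ such windows have bounded length. For $r=2,3$, when the last long-lived index outside the fixed set leaves, the remaining ones are young and so have small coefficients. A double integral over function values turns this into a recursion on window lengths, with no loss from variation in the scale of the gradient.

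## 6. Conclusion and Future Work

With exact subproblems, step size $\theta/M$ and large $\kappa$, the worst-case iteration complexity of unrelaxed HTP has order $1$, $\kappa^{1/2}$, $\kappa^{3/4}$ or $s\kappa$, according as $s=1,2,3$ or $s\ge4$. The exact order for least squares when $s=\kappa^{o(1)}$ is not determined here.

## References

Axiotis, K. and Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571, 2020.

Bouchot, J.-L., Foucart, S., and Hitczenko, P. Hard thresholding pursuit algorithms: number of iterations. *Applied and Computational Harmonic Analysis*, 41(2):412–435, 2016.

Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. In *COLT*, 2015.

Foucart, S. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49(6):2543–2563, 2011.

Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

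Lin, H., Mirrokni, V., and Woodruff, D. P. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Springer, 2004.

Shen, J. and Li, P. On the iteration complexity of support recovery via hard thresholding pursuit. In *ICML*, 2017a.

Shen, J. and Li, P. Partial hard thresholding: towards a principled analysis of support recovery. In *NIPS*, 2017b.

Somani, R., Gupta, C., Jain, P., and Netrapalli, P. Support recovery for orthogonal matching pursuit: upper and lower bounds. In *NeurIPS*, 2018.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

Yuan, X.-T., Li, P., and Zhang, T. Exact recovery of hard thresholding pursuit. In *NIPS*, 2016.

Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57(9):6215–6221, 2011.

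## Appendix A. Upper Bounds

Implicit constants in this appendix depend only on $\theta$.

### A.1. Proof of Lemma 1

Let $g=\nabla F(x^t)$, $I=S^{t+1}\setminus S^t$ and $O=S^t\setminus S^{t+1}$, so that $|I|=|O|\ge1$. Since $g$ vanishes on $S^t$, the vector $b^{t+1}$ equals $x^t$ on $S^t$ and $-\eta g$ elsewhere. Hence
$$\max_{j\in I}|g_j|=\gamma_t,\qquad \max_{i\in O}|x_i^t|\le\eta\min_{j\in I}|g_j|.$$
This gives (1), and also $\|x_O^t\|\le\theta\|g_I\|/M$.

The point $y=x^t-x_O^t-g_I/M$ is supported on $S^{t+1}$. By (A2),
$$f_{t+1}\le F(y)\le f_t-\frac{1-\theta^2}{2M}\|g_I\|^2,$$
which gives (2). It also gives $\|y-x^t\|^2\le2\|g_I\|^2/M^2\lesssim\delta_t/M$. By (A1) at $x^{t+1}$,
$$\tfrac m2\|y-x^{t+1}\|^2\le F(y)-f_{t+1}\le\delta_t.$$
The triangle inequality yields (3).

Finally, (4) follows from (A1) with $x=x^u$ and $x'=x^t$, after discarding the squared terms indexed by $S^t$. ∎

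By (2), no support repeats, so $\tau$ is finite.

### A.2. The bound for every sparsity

Suppose $\tau>1$, and let $a_i$ range over the magnitudes of the nonzero entries of $x^\tau$. Put
$$\Phi(\gamma)=\sum_i a_i\,(\gamma-ma_i/2)_+ .$$
By (4), $0<f_t-f_\tau\le\Phi(\gamma_t)$ for $1\le t<\tau$. The function $\Phi$ is strictly increasing where it is positive. Let $\phi$ be its inverse on $(0,\infty)$. Then
$$\int_0^\infty\frac{dy}{\phi(y)^2}=\sum_i a_i\int_{ma_i/2}^\infty\frac{d\gamma}{\gamma^2}\le\frac{2s}m .$$
On the interval $(f_{t+1}-f_\tau,\,f_t-f_\tau]$ we have $\phi\le\gamma_t$. By (2), this interval contributes at least $\delta_t/\gamma_t^2\ge(1-\theta^2)/(2M)$ to the integral. The $\tau-1$ intervals are disjoint, so $\tau-1\le4s\kappa/(1-\theta^2)$.

### A.3. The bounds for sparsity at most three

A *window* is an integer interval $[a,b]\subset[1,\tau]$. Its *length* is $b-a+1$, and its *width* is $s-|\bigcap_{t=a}^bS^t|$. Let $L_r$ be the largest length of a window of width at most $r$ in the given run. Then $L_s=\tau$.

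**Lemma 7.** $L_1\lesssim1$.

*Proof.* Take a window $[a,b]$ of width at most one, with $b>a$. Let $P$ be a set of $s-1$ indices common to its supports, and let $z$ minimize $F$ among vectors supported on $P$. Put $\gamma=\|\nabla F(z)\|_\infty$.

For $a\le t<b$, the single index $i\in S^t\setminus P$ is absent from $S^{t+1}$. Setting that entry of $x^t$ to zero and using (A2) and (1), we get
$$0\le F(z)-f_t\le\frac M2|x_i^t|^2\le\frac{\theta^2\gamma_t^2}{2M}.\tag{6}$$

For any index $j$, the restriction of $F$ to the coordinates $S^t\cup\{j\}$ is convex and $M$-smooth. Every such function $f$ satisfies
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2M}$$
(Nesterov, 2004, Theorem 2.1.5). Since $\langle\nabla F(x^t),z-x^t\rangle=0$, it follows from (6) that $|\nabla_jF(z)-\nabla_jF(x^t)|\le\theta\gamma_t$. Hence
$$(1-\theta)\gamma_t\le\gamma\le(1+\theta)\gamma_t .$$

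By (2), each $\delta_t$ with $a\le t<b$ is $\gtrsim\gamma^2/M>0$. By (6), $\sum_{t=a}^{b-2}\delta_t\le F(z)-f_{b-1}\lesssim\gamma^2/M$. Thus $b-a\lesssim1$. ∎

**Lemma 8.** *If $r\in\{2,3\}$ and $r\le s$, then $L_r\lesssim L_{r-1}+\sqrt{\kappa L_{r-1}}$.*

*Proof.* Take a window $[a,b]$ of width at most $r$, and a set $P$ of $s-r$ indices common to its supports. Partition the window greedily from the left into maximal *segments* of width at most $r-1$.

*Step 1: the coefficients off $P$ are small after a segment.* Let $[v,w]$ be a segment with $w<b$. Put $K=\bigcap_{t=v}^wS^t$ and $D=f_v-f_{w+1}$. Maximality gives $K\cap S^{w+1}=P$. So, by (1) and (2), $|x_i^w|\lesssim\sqrt{D/m}$ for $i\in K\setminus P$.

For $j\in S^w\setminus K$, let $t_0\in[v,w)$ be the last time with $j\notin S^{t_0}$. The window $[t_0+1,w]$ keeps $K\cup\{j\}$, so its width is at most $r-2\le1$. Lemma 7 gives $w-t_0\lesssim1$. Since $x_j^{t_0}=0$, (3) gives $|x_j^w|\lesssim\sqrt{D/m}$.

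One more use of (3) shows that the at most $r$ nonzero entries of $x^{w+1}$ outside $P$ are $\lesssim\sqrt{D/m}$ in magnitude. By (4) and (2), for every $t\in[a,v)$,
$$f_t-f_{w+1}\lesssim\gamma_t\sqrt{D/m}\lesssim\sqrt{\kappa\delta_tD}.$$
Consequently,
$$\int_{f_{t+1}}^{f_t}\int_{f_{w+1}}^{f_v}\frac{dy'\,dy}{(y-y')^2}\ge\frac{\delta_tD}{(f_t-f_{w+1})^2}\gtrsim\frac1\kappa.\tag{7}$$

*Step 2: counting.* Let $q=\lfloor(b-a)/4\rfloor$, which we may assume is positive. Take four consecutive blocks of $q$ times in $[a,b-1]$. The *decrease* of a block is the sum of its $\delta_t$.

Of the two middle blocks, choose one with the larger decrease, and call that decrease $\Delta$. Let $I$ and $J$ be the blocks immediately before and after it, with decreases $\Delta_I$ and $\Delta_J$. One of them is the other middle block, so $\min(\Delta_I,\Delta_J)\le\Delta$.

The block $J$ contains at least $q/L_{r-1}-2$ whole segments. Sum (7) over these segments and over $t\in I$. The rectangles of integration have disjoint interiors, so
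$$\frac q\kappa\Big(\frac q{L_{r-1}}-2\Big)\lesssim\int_0^{\Delta_I}\!\!\int_0^{\Delta_J}\frac{dy'\,dy}{(\Delta+y+y')^2}\le\frac{\min(\Delta_I,\Delta_J)}\Delta\le1 .$$
Hence either $q\le4L_{r-1}$ or $q^2\lesssim\kappa L_{r-1}$. ∎

Lemmas 7 and 8 give $L_1\lesssim1$, $L_2\lesssim\kappa^{1/2}$ and $L_3\lesssim\kappa^{3/4}$. Together with Section A.2, this proves Theorem 4. ∎

## Appendix B. From Prescribed Trajectories to Runs of HTP

Let $f$ be $m$-strongly convex and $M$-smooth. Consider points $y^1,\dots,y^N$ with supports $P^1,\dots,P^N$, where $N\ge2$, and an index $o\notin P^1$. Put
$$y^0=0,\qquad h^t=-\nabla f(y^t),\qquad Q^1=P^1\cup\{o\},\qquad Q^t=P^{t-1}\cup P^t\quad(t\ge2).$$

**Definition 1.** These points form a *$p$-track* of $f$ if the following hold.

- **(T1)** Each $P^t$ has $p$ elements. For $1\le t<N$, the set $P^{t+1}\setminus P^t$ is a single index $j_t$.
- **(T2)** $h^t$ vanishes on $Q^t$ for $t\ge1$, and $h^N=0$.
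- **(T3)** $|h_i^0|>|h_o^0|>|h_j^0|$ for all $i\in P^1$ and $j\notin Q^1$. For $1\le t<N$, the index $j_t$ is the unique maximizer of $|h_j^t|$.
- **(T4)** Every nonzero entry of $y^1,\dots,y^N$ exceeds $\max_{1\le t<N}\|h^t\|_\infty/M$ in magnitude.

**Lemma 9.** *Given a $p$-track and $s\ge p+1$, let $R=\lfloor(s-1)/p\rfloor$. Choose $\alpha$ and $\beta$ with*
$$M\alpha>\max_{0\le t<N}\|h^t\|_\infty,\qquad 0<m\beta<\min\Big\{|h_o^0|,\ \min_{1\le t<N}\|h^t\|_\infty\Big\}.$$
*Let $F$ be the sum, on disjoint sets of variables, of $R$ copies of $f$, of $s-1-Rp$ scalar padding terms $\frac M2(x-\alpha)^2$, and of one scalar final term $\frac m2(x-\beta)^2$.*

*Then $F$ is $m$-strongly convex and $M$-smooth, and its minimizer $\bar x$ has exactly $s$ nonzero entries. For every $\eta\in(0,1/M]$ and every tie-breaking rule, HTP first finds $\operatorname{supp}(\bar x)$, and halts at $\bar x$, at iteration $R(N-1)+2$.*

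*Proof.* The claims about $F$ and $\bar x$ follow from separability and $h^N=0$.

By (T3), $S^1$ consists of the padding coordinates, the set $P^1$ in each copy, and the index $o$ in one copy. By (T2), $x^1$ equals $y^1$ in each copy. It equals $\alpha$ on the padding and zero on the final coordinate.

Suppose that an iterate has each copy at some point of its track, the padding at $\alpha$, and the final coordinate at zero. It has $s-1$ nonzero entries, and the gradient vanishes on them. By (T4) and the choice of $\alpha$ and $\beta$, (HTP2) keeps these entries and adds one index of largest gradient magnitude.

If some copy has not reached $y^N$, the added index is $j_t$ in a copy that is at $y^t$ with $t<N$. The selected set in that copy is $Q^{t+1}$, so by (T2) the refit moves it to $y^{t+1}$. Nothing else changes. The added index had nonzero gradient, so it was not in the previous selected set, and HTP has not halted.

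After $R(N-1)$ such iterations, every copy is at $y^N$. The next iteration selects the final coordinate for the first time and returns $\bar x$. ∎

## Appendix C. Proof of Theorem 3

For $s=1$, the function $\frac12(x-1)^2$ suffices. Let $s\ge2$ and $p=\min(s-1,3)$. Fix an integer $n\ge2$ and put $E=n^{p+1}$. We construct a $p$-track with $N>E$ and condition number $\mathcal O(n^4)$. Implicit constants in this appendix are absolute.

### C.1. The trajectory

A *state* is a vector obtained by placing weighted tokens on distinct coordinates. A *hop* moves one token to a coordinate never used before. Each hop has a *duration*, which will be proportional to the decrease in function value.

There are three tokens. The *carrier* always has weight $n^3$. At the start of each epoch, the *runner* has weight $n^2$ and the *anchor* has weight $n^4+n^2$.

An *epoch* consists of $n$ rounds followed by a burst. A *round* consists of $n^2$ hops of the runner, each of duration $1$, followed by one hop of the carrier, of duration $n^2$. A *burst* is the following sequence.

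| Stage | Action | Duration per hop |
|---|---|---|
| (B1) | The carrier hops. | $n^3$ |
| (B2) | The runner hops. | $n^3$ |
| (B3) | There are $n$ *shifts*. In each, the carrier hops while weight $n^3$ passes from the anchor to the runner. | $n^2$ |
| (B4) | The anchor, now of weight $n^2$, hops. | $n^3$ |
| (B5) | The carrier hops. | $n^3$ |

After the burst, the runner and the anchor exchange names. States after (B1) and before (B5) are *fast*, and all others are *slow*. A token has weight at most $n^3$ whenever it hops.

The states $z^1,\dots,z^{N-1}$ are those of the following schedule.

- If $p=3$, perform $n$ epochs.
- If $p=2$, omit the anchor and perform $n$ rounds.
- If $p=1$, keep only the runner and perform its first $n^2$ hops.

Put $z^0=0$. Obtain $z^N$ from $z^{N-1}$ by one more hop of the runner, at which all $p$ weights are reset to $E$. The transitions $0\to1$ and $N-1\to N$ each have duration $E$. The ambient coordinates are those used by the tokens, together with one extra index $o$.

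In each case, $N>E$, the dimension and the total duration are $\mathcal O(E)$, and the total weight of each nonzero state lies between $E$ and $\mathcal O(E)$.

### C.2. The gradients

Define $P^t$, $Q^t$ and $j_t$ from the states as in Appendix B. Put $h^N=0$. Let $h^0$ equal $2$ on $P^1$, $3/2$ at $o$, and $1$ elsewhere. For $1\le t<N$, let $h^t$ vanish on $Q^t$, and define its other entries as follows.

- If $z^t$ is slow, the entry at $j_t$ is $2$ and the rest are $1$.
- If $z^t$ is fast, the entry at $j_t$ is $2n$. The other coordinates that the carrier occupies during the previous, current or next epoch have entry $n$. The rest are $1$.

All these vectors are nonnegative, and $\langle h^t,z^t\rangle=0$ for every $t$.

For $0\le t<u\le N$, let $D$ be the total duration from $t$ to $u$, and put
$$A_+=\langle h^t,z^u\rangle,\quad A_-=\langle h^u,z^t\rangle,\quad X=n^{-4}\|z^u-z^t\|^2,\quad Y=\|h^u-h^t\|^2 .$$

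**Lemma 10.** *There is an absolute constant $C\ge2$ such that, for all $t<u$,*
$$D+X+Y\le CA_+,\qquad X+Y\le C(A_-+D).\tag{8}$$

*Proof.* The carrier occupies $\mathcal O(n)$ coordinates per epoch. Hence, for $1\le t<N$, the squared distance from $h^t$ to the all-ones vector is $\mathcal O(1)$ for a slow state and $\mathcal O(n^3)$ for a fast one. Fast states occur only when $p=3$, so $\|h^t\|^2\lesssim E$ for every $t$.

Suppose first that $t=0$ or $u=N$. Then $E\le D\lesssim E$, $X\lesssim E^2/n^4\le E$ and $Y\lesssim E$. Also $A_+\ge E$. For $t=0$ this holds because all entries of $h^0$ are at least $1$. For $u=N$ it holds because the last hop puts weight $E$ on a new coordinate. This proves (8) for these pairs.

Now let $1\le t<u<N$, and call the hops from $t$ to $u$ the *stretch*. We use two facts.

- A token that hops in the stretch lies outside $Q^t$ at time $u$. It contributes at least its weight at time $u$ to $A_+$.
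- If a token hops in the stretch before the last hop, its position at time $t$ lies outside $Q^u$. It contributes at least its weight at time $t$ to $A_-$.

Let $\ell$ be the number of shifts in the stretch, and let $\lambda=\min(\ell,n)$. The weight of any token varies by at most $\lambda n^3$ in the stretch. A token that hops therefore has weight at most $(\lambda+1)n^3$ throughout it. Also, if $\ell<n$, the stretch lies within two consecutive epochs, each of duration $\mathcal O(n^3)$. It follows that
$$X\lesssim(\lambda+1)^2n^2,\qquad Y\lesssim n^3,\qquad D+X+Y\lesssim(\lambda+1)n^3.\tag{9}$$
If both states are slow, then $Y\lesssim1$. If both are fast and in the same burst, then $h^t$ and $h^u$ differ in $\mathcal O(1)$ entries, so $Y\lesssim n^2$.

*Case 1: every hop in the stretch has duration $1$.* The stretch lies in one round. Then $1\le D\le n^2\le A_+$ and $X+Y\lesssim1$, which gives (8).

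*Case 2: $\ell=0$, and some hop has a larger duration.* If the carrier hops, then $A_+\ge n^3$. Otherwise the stretch is the single hop (B2) or (B4), because each of these lies between two carrier hops. In that case $z^t$ is fast and $A_+=2n\cdot n^2$. By (9), the first inequality holds.

For the second, $D\ge n^2\gtrsim X$. If both states are slow, then $Y\lesssim1$. If either is fast, the stretch contains a burst hop that is not a shift, so $D\ge n^3\gtrsim Y$.

*Case 3: the stretch contains a whole burst.* All three tokens hop before the last hop of the stretch. Thus $A_+,A_-\ge n^4$, and (9) gives (8).

*Case 4: $\ell\ge1$, and the stretch contains no whole burst.* The stretch lies within two consecutive epochs, and the carrier hops in it. For the first inequality, (9) shows that $A_+\ge\lambda n^3$ suffices.

- If $z^t$ is fast, then $h^t$ is at least $n$ at the carrier's position at time $u$. So $A_+\ge n^4$.
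- If $z^t$ is slow, then $z^u$ lies inside the first burst after $t$. The runner has hopped in (B2) and has weight at least $\ell n^3$ at time $u$. So $A_+\ge\ell n^3$.

For the second inequality there are three possibilities.

- If $z^u$ is slow, then $z^t$ lies inside the last burst before $u$. The anchor has weight at least $\ell n^3$ at time $t$. It hops in (B4), and (B5) also belongs to the stretch. So $A_-\ge\ell n^3$.
- If $z^u$ is fast and the carrier hops at least twice, then $h^u$ equals $n$ at the carrier's position at time $t$. So $A_-\ge n^4$.
- If $z^u$ is fast and the carrier hops once, that hop is the only shift. The stretch contains neither (B1) nor (B5), so both states are fast and in the same burst. Then $X+Y\lesssim n^2\le D$.

With (9), each possibility gives the second inequality. ∎

### C.3. Interpolation

Put $\Lambda=C^2$ and $\kappa_0=16\Lambda^2$. Given $\kappa\ge\kappa_0$, take
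$$n=\lfloor(\kappa/\Lambda^2)^{1/4}\rfloor\ge2,\qquad m=1/\kappa,\qquad M=1 .$$
Prescribe points $y^t=\Lambda z^t$ and gradients $-h^t$. Let the value $v_t$ be $-C$ times the duration from $0$ to $t$.

For $t<u$, the right side of (5) is at most $X+Y$. Its left side, in the two orders, equals $\Lambda A_+-CD$ and $\Lambda A_-+CD$. Both are at least $X+Y$ by (8). Lemma 2 therefore supplies a $(1/\kappa)$-strongly convex, $1$-smooth function $f$ with these data.

Conditions (T1)–(T3) hold by construction, and (T4) holds because $\Lambda n^2>2n$. Apply Lemma 9 with $\alpha=\beta=\Lambda E$. This choice is admissible because $\Lambda E>2n$ and $m\Lambda E\le1/\Lambda<1$.

All nonzero entries of $\bar x$ equal $\Lambda E$, and
$$\tau\ge\Big\lfloor\frac{s-1}p\Big\rfloor n^{p+1}\gtrsim\Psi(s,\kappa).\qquad∎$$

## Appendix D. Proof of Theorem 5

Put $J=\lfloor s/4\rfloor\rho^\nu$. We build an $(s-1)$-track with $N=J+1$ for a quadratic function. The trajectory follows a counter in base $\rho$.

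### D.1. The trajectory

The coordinates are a set $P$ of size $s-1$, an index $o$, and the further indices $1,\dots,J$. We call the coordinates in $P\cup\{o\}$ *initial*. Let $y^1$ equal $-1$ on $P$ and zero elsewhere.

For $u=1,\dots,J$, let $\ell(u)$ be the largest $\ell\le\nu$ such that $\rho^\ell$ divides $u$. Define
$$\mathcal R_u=\{j:\ u-\rho^{\ell(u)}<j\le u-2,\ y_j^u>0\},\qquad \mu_u=\sum_{j\in\mathcal R_u}(y_j^u+1),\qquad w_u=2+10\mu_u .$$
Choose an index $i_u$ with $y_{i_u}^u=-1$, and put $y^{u+1}=y^u+d^u$, where
$$d^u=w_ue_u+e_{i_u}+4\mu_ue_{u-1}-\sum_{j\in\mathcal R_u}(y_j^u+1)e_j.\tag{10}$$
If $\rho$ does not divide $u$, then $\mu_u=0$ and the last two terms are absent.

Step $u$ creates a positive entry at $u$, removes the entry at $i_u$, adds to the positive entry at $u-1$, and resets the entries in $\mathcal R_u$ to $-1$. Thus each $y^u$ has $s-1$ nonzero entries, and each of them equals $-1$ or is at least $2$. An entry equal to $-1$ never becomes positive.

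*The index $i_u$ exists.* Call $(v-\rho^\ell,v]$ an *aligned block* if $\ell\le\nu$ and $\rho^\ell$ divides $v$. After step $v$, only the last two entries of such a block can be positive. The interval $[1,u-1]$ is a union of at most $\lfloor s/4\rfloor+\nu(\rho-1)$ aligned blocks. So $y^u$ has at most $s/2+2\nu(\rho-1)\le s-2$ positive entries, and some entry equals $-1$.

*The weights are bounded.* If $\ell(u)=\ell$, the interval $(u-\rho^\ell,u-1]$ splits into $\rho-1$ aligned blocks of each length $\rho^{\ell'}$ with $\ell'<\ell$, in decreasing order of length. The right endpoint $v$ of such a block has $\ell(v)=\ell'$.

If $\ell'\ge1$, then $\mu_{v-1}=\mu_{v+1}=0$, so the last two entries of the block in $y^u$ are at most $2+4\mu_v$ and $2+10\mu_v$. If $\ell'=0$, its single entry is $2$. In both cases the block contributes at most $6+14\mu_v$ to $\mu_u$. Hence $V_\ell=\max\{6+14\mu_u:\ell(u)=\ell\}$ satisfies
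$$V_\ell\le6+14(\rho-1)\sum_{\ell'<\ell}V_{\ell'} .$$
By induction, $V_\ell\le6(14\rho-13)^\ell$. Therefore
$$2\le w_u\le6(14\rho)^\nu.\tag{11}$$

### D.2. The quadratic

Let $Z$ be the square matrix whose column $j$ is $e_j$ for initial $j$, and whose column $u$ is $d^u/w_u$ for $1\le u\le J$. By (10), the absolute column sums of $Z-I$ are at most $(1+5\mu_u)/w_u=1/2$.

Each coordinate occurs at most once as $i_u$, at most once as $u-1$, and in at most one set $\mathcal R_u$. So the absolute row sums of $Z-I$ are at most $\frac12+\frac25+\frac1{10}=1$. It follows that $\|Z-I\|\le1/\sqrt2$, and
$$\|Z\|^2\|Z^{-1}\|^2\le(3+2\sqrt2)^2<34 .$$

Fix an index $i\in P$ and numbers $1>g_1>\dots>g_J>3/4$. On the initial coordinates, let $H_0=4I+3(e_ie_o^\top+e_oe_i^\top)$, whose eigenvalues lie in $[1,7]$. Put
$$W=\operatorname{diag}\Big(H_0,\frac{g_1}{w_1},\dots,\frac{g_J}{w_J}\Big),\qquad H=Z^{-\top}WZ^{-1},\qquad f(x)=\tfrac12(x-y^N)^\top H(x-y^N).$$
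Let $m$ and $M$ be the extreme eigenvalues of $H$. By (11), the condition number of $W$ is at most $56(14\rho)^\nu$. Hence $M/m\le2000(14\rho)^\nu$. Also $M\ge H_{oo}=4$.

### D.3. Verification of the track

Condition (T1) holds with $j_t=t$. Since $Z^\top HZ=W$, the vectors $d^u$ are $H$-orthogonal to each other and to the initial basis vectors, and $(d^u)^\top Hd^u=w_ug_u$.

For $t\ge1$ we have $h^t=H\sum_{u\ge t}d^u$. So $h^t$ vanishes on the initial coordinates, and $\langle h^t,d^u\rangle$ equals $0$ for $u<t$ and $w_ug_u$ for $u\ge t$. By (10) and induction on $u$, we get $h_u^t=0$ for $u<t$. This proves (T2). For $u\ge t$,
$$h_u^t=g_u-\frac1{w_u}\Big[h_{i_u}^t+4\mu_uh_{u-1}^t-\sum_{j\in\mathcal R_u}(y_j^u+1)h_j^t\Big].\tag{12}$$

In particular, $h_t^t=g_t$. We claim that $1/4\le h_u^t\le g_u$ for all $u\ge t$. Suppose that $u>t$ and the claim holds below $u$. Every entry of $h^t$ in the bracket lies in $[0,1]$, and $h_{u-1}^t\ge1/4$. The bracket is therefore at least $\mu_u-\mu_u=0$ and at most $1+4\mu_u\le w_u/2$. This proves the claim. Since the $g_u$ strictly decrease, $t$ is the unique maximizer of $|h_j^t|$.

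At the origin, $h^0=Hy^1+h^1$. This vector equals $-4$ on $P$ and $-3$ at $o$. It also satisfies (12) for every $u$. The coefficients in the bracket have absolute sum $w_u/2$, so induction gives $|h_u^0|\le g_u+4/2<3$. This completes (T3).

Condition (T4) holds because all nonzero entries have magnitude at least $1$, while $\|h^t\|_\infty/M<1/4$ for $t\ge1$.

Apply Lemma 9 with $p=s-1$ and a sufficiently small $\beta>0$. There is one copy of $f$ and no padding. The resulting function is $\frac12\|A(x-\bar x)\|^2$ with $A=\operatorname{diag}(H,m)^{1/2}$, and $\|A\|^2=M$. Its halting time is $N+1=J+2$. ∎
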